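# A Short Proof of Strong Convergence for a Relaxed CQ Method Based on the Intersection of Half-spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Taddele and Sriwongsa proved that a self-adaptive relaxed CQ iteration converges strongly to the minimum-norm solution of the multiple-sets split feasibility problem with multiple output sets in real Hilbert spaces. This paper gives a short proof of their theorem under the same hypotheses: the problem is consistent, its sets are sublevel sets of convex functions whose subdifferentials are non-empty and bounded on bounded sets, and the parameters satisfy the original conditions. The proof rests on one recursive inequality. It needs neither a preliminary bound on the iterates nor a subsequence lemma for real sequences. As in the original proof, the conclusion concerns the infinite sequence of iterates.

**Keywords:** Split feasibility problem; Relaxed CQ algorithm; Minimum-norm solution; Strong convergence

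**MSC:** 47H09; 47J25; 65K05; 90C25

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $F:H_1\to H_2$ with adjoint $F^*$, and non-empty closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$. The split feasibility problem (SFP) of Censor and Elfving [3] asks for

$$u^*\in C\quad\text{with}\quad Fu^*\in Q. \tag{1.1}$$

Censor et al. [4] allowed several sets in each space, and Reich et al. [10] allowed several output spaces. Both extensions are contained in the multiple-sets split feasibility problem with multiple output sets (MSSFPMOS). Its data are bounded linear operators $F_j:H\to H_j$ between real Hilbert spaces and closed convex sets $C_i\subseteq H$, $Q_j\subseteq H_j$. One seeks

$$u^*\in\Omega:=\Big(\bigcap_{i=1}^n C_i\Big)\cap\Big(\bigcap_{j=1}^m F_j^{-1}(Q_j)\Big). \tag{1.2}$$

The basic method for (1.1) is the CQ algorithm of Byrne [2]:

$$u_{t+1}=P_C\big(u_t-\lambda F^*(I-P_Q)Fu_t\big).$$

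Wang and Xu [14] obtained convergence in norm by shrinking towards the origin, with suitable $\sigma_t\to0$:

$$u_{t+1}=P_C\big((1-\sigma_t)(u_t-\lambda F^*(I-P_Q)Fu_t)\big).$$

For sublevel sets, Yang [16] replaced $C$ and $Q$ by half-spaces. López et al. [8] chose stepsizes that do not involve $\|F\|$, and Yu and Wang [18] projected onto the intersection of two consecutive half-spaces. Taddele and Sriwongsa [13] combined these features in Algorithm 1 below and proved its strong convergence to $P_\Omega0$ [13, Theorem 3.2].

Their proof first shows that the iterates are bounded. It then derives two different recursive inequalities and links them through a subsequence lemma of He and Yang [6]. The variational inequality characterizing $P_\Omega0$ is used to verify the hypothesis of that lemma.

The shortest arguments we know for related iterations are of two kinds, and we borrow an idea from each.

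- Khatibzadeh and Mohebbi [7, Theorem 2.3] keep the negative square in the convexity inequality for the squared distance, as Saejung [11] did in CAT(0) spaces. They still prove boundedness first, and they need a second estimate to make the residual vanish. They conclude with the subsequence lemma of Saejung and Yotkaew [12], which builds on Maingé's lemma [9].
- In work such as that of Yao, Postolache and Liou [17], the residual is divided by $\sigma_t$ and placed in the error term of Xu's lemma [15]. That error term also contains an inner product of unknown sign. One proves boundedness of the iterates, shows that the upper limit of the error term is finite, and then determines its sign by the variational inequality.

This suggests the following question.

**Question 1.1.** Can the theorem of [13] be deduced from one recursive inequality, without first bounding the iterates and without a subsequence lemma?

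We show that it can. When the two ideas above are used together, the error term becomes $\|P_\Omega0\|^2$ minus two non-negative quantities, a squared norm and a scaled residual. Whenever the error term is positive, both quantities are automatically bounded, and only those indices need to be examined. The same viewpoint appears in continuous time in the analysis of Tikhonov-regularized subgradient flows by Cominetti, Peypouquet and Sorin [5]. Our contribution is the resulting proof, which has the following features.

1. It establishes [13, Theorem 3.2] with no additional hypothesis.
2. It has no boundedness step, no second recursion, and no case distinction on monotonicity, either explicit or inside a quoted lemma.
3. It quotes only the existence of metric projections and the weak sequential compactness of bounded sets.

Section 2 collects the elementary facts that we use. Section 3 contains the algorithm, the proof and its corollaries. Section 4 gives two examples concerning the hypotheses.

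## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Two standard facts about a real Hilbert space $H$ are taken from [1]:

- every bounded sequence has a weakly convergent subsequence;
- if $S\subseteq H$ is non-empty, closed and convex, then every $x\in H$ has a unique nearest point $P_Sx$ in $S$.

Expanding the squares gives, for $x,y\in H$ and $\sigma\in\mathbb R$,

$$\|(1-\sigma)y-x\|^2=(1-\sigma)\|y-x\|^2+\sigma\|x\|^2-\sigma(1-\sigma)\|y\|^2. \tag{2.1}$$

**Lemma 2.1.** *If $S\subseteq H$ is closed and convex, $z\in S$ and $x\in H$, then*

$$\langle x-P_Sx,\,x-z\rangle\ge\|x-P_Sx\|^2,\qquad \|P_Sx-z\|^2\le\|x-z\|^2-\|x-P_Sx\|^2.$$

*Proof.* The function $\theta\mapsto\|x-P_Sx-\theta(z-P_Sx)\|^2$ attains its minimum over $[0,1]$ at $0$. Hence $\langle x-P_Sx,z-P_Sx\rangle\le0$. Both assertions are rearrangements of this inequality. ∎

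**Definition 2.2.** The subdifferential of $\phi:H\to\mathbb R$ at $x$ is

$$\partial\phi(x)=\{\xi\in H:\ \phi(y)\ge\phi(x)+\langle\xi,y-x\rangle\ \text{ for all }y\in H\}.$$

**Lemma 2.3.** *If $\partial\phi(x)\ne\emptyset$ and $x_k\rightharpoonup x$, then $\phi(x)\le\liminf_k\phi(x_k)$. This applies in particular to $\phi=\|\cdot\|^2$.*

*Proof.* Take $\xi\in\partial\phi(x)$ and let $k\to\infty$ in $\phi(x_k)\ge\phi(x)+\langle\xi,x_k-x\rangle$. For the squared norm, take $\xi=2x$. ∎

## 3. The Algorithm and its convergence analysis

Throughout, $i$ ranges over $\{1,\dots,n\}$ and $j$ over $\{1,\dots,m\}$. As in [13], we assume that

$$C_i=\{u\in H:c_i(u)\le0\},\qquad Q_j=\{v\in H_j:q_j(v)\le0\},$$

where $c_i$ and $q_j$ are convex functions whose subdifferentials are non-empty at every point and bounded on bounded sets. A proper function is finite wherever it has a subgradient, so nothing is lost by taking these functions real-valued. The set $\Omega$ is convex, and it is closed by Lemma 2.3.

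At the iterate $u_t$, choose $\xi_i^t\in\partial c_i(u_t)$ and $\eta_j^t\in\partial q_j(F_ju_t)$, and put

$$
\begin{aligned}
C_i^t&=\{u\in H:\ c_i(u_t)\le\langle\xi_i^t,\,u_t-u\rangle\}, & C_{i,t}^{int}&=C_i^t\cap C_i^{t-1},\\
Q_j^t&=\{v\in H_j:\ q_j(F_ju_t)\le\langle\eta_j^t,\,F_ju_t-v\rangle\}, & Q_{j,t}^{int}&=Q_j^t\cap Q_j^{t-1}.
\end{aligned}
$$

The initial sets $C_i^{-1}$ and $Q_j^{-1}$ may be any closed convex supersets of $C_i$ and $Q_j$. All these sets are closed and convex, and Definition 2.2 gives

$$C_i\subseteq C_{i,t}^{int}\subseteq C_i^t,\qquad Q_j\subseteq Q_{j,t}^{int}\subseteq Q_j^t. \tag{3.1}$$

---

**Algorithm 1** (Taddele and Sriwongsa [13])

**Step 0.** Fix $u_0\in H$, constants $\alpha,\beta>0$, and sequences $\{\sigma_t\}\subset(0,1)$, $\{\rho_t\}\subset(0,2)$. Fix weights $\alpha_i^t\ge\alpha$ and $\beta_j>0$ with $\sum_i\alpha_i^t=\sum_j\beta_j=1$.

**Step 1.** For $t=0,1,2,\dots$, compute

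$$e_j^t=\big(I-P_{Q_{j,t}^{int}}\big)F_ju_t,\qquad f_t=\sum_j\beta_j\|e_j^t\|^2,\qquad g_t=\sum_j\beta_jF_j^*e_j^t,\qquad \tau_t=\frac{\rho_tf_t}{\max\{\beta,\|g_t\|\}^2},$$

and then

$$y_t=u_t-\tau_tg_t,\qquad v_t=(1-\sigma_t)y_t,\qquad w_i^t=P_{C_{i,t}^{int}}v_t,\qquad u_{t+1}=\sum_i\alpha_i^tw_i^t.$$

---

**Remark 3.1.** The algorithm in [13] also contains the stopping test $u_{t+1}=u_t$. The convergence proof there concerns the infinite sequence produced by Step 1, and so does ours. In particular, every run in which the test is never met is covered. The test itself does not certify a solution; see Example 4.1.

**Theorem 3.2** ([13, Theorem 3.2]). *In the above setting, let $\Omega\ne\emptyset$ and suppose that*

*(a1) $\sigma_t\to0$ and $\sum_t\sigma_t=\infty$;*

*(a2) $\liminf_{t}\rho_t(2-\rho_t)>0$.*

*Then the iterates $u_t$ of Algorithm 1 converge strongly to $u^*=P_\Omega0$.*

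*Proof.* Put $a_t=\|u_t-u^*\|^2$ and $d_t=f_t/\max\{\beta,\|g_t\|\}$, so that $\tau_tf_t=\rho_td_t^2$ and $\|\tau_tg_t\|\le\rho_td_t$. By (3.1) and Lemma 2.1,

$$\langle g_t,u_t-u^*\rangle=\sum_j\beta_j\langle e_j^t,F_ju_t-F_ju^*\rangle\ge f_t.$$

The three stages of an iteration therefore satisfy

$$
\begin{aligned}
\|y_t-u^*\|^2&\le a_t-\rho_t(2-\rho_t)d_t^2,\\
\|v_t-u^*\|^2&\le(1-\sigma_t)\|y_t-u^*\|^2+\sigma_t\big(\|u^*\|^2-\|v_t\|^2\big),\\
a_{t+1}&\le\|v_t-u^*\|^2-\sum_i\alpha_i^t\|v_t-w_i^t\|^2.
\end{aligned}
$$

The first line follows by expanding the square. The second is (2.1) together with $\|v_t\|^2\le(1-\sigma_t)\|y_t\|^2$. The third follows from the convexity of $\|\cdot\|^2$ and Lemma 2.1. Combining them gives

$$a_{t+1}\le(1-\sigma_t)a_t+\sigma_t\Big(\|u^*\|^2-\|v_t\|^2-\frac{r_t}{\sigma_t}\Big), \tag{3.2}$$

where

$$r_t=(1-\sigma_t)\rho_t(2-\rho_t)d_t^2+\sum_i\alpha_i^t\|v_t-w_i^t\|^2\ge0.$$

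Fix $\varepsilon>0$. We claim that only finitely many $t$ satisfy

$$\|v_t\|^2+\frac{r_t}{\sigma_t}\le\|u^*\|^2-\varepsilon. \tag{3.3}$$

Suppose that infinitely many do, and restrict $t$ to these indices until the claim is proved. Then $\|v_t\|\le\|u^*\|$ and $r_t\le\sigma_t\|u^*\|^2\to0$. By (a2) and $\alpha_i^t\ge\alpha$,

$$d_t\to0\qquad\text{and}\qquad v_t-w_i^t\to0. \tag{3.4}$$

Consequently,

$$\|u_t-v_t\|\le2d_t+\frac{\sigma_t}{1-\sigma_t}\|v_t\|\to0.$$

Thus $u_t$ is bounded along these indices, and hence so are $\xi_i^t$ and $\eta_j^t$. So is $g_t$, because $\|e_j^t\|\le\|F_ju_t-F_ju^*\|$. It follows that $f_t=d_t\max\{\beta,\|g_t\|\}\to0$, that is, $e_j^t\to0$ for every $j$. Since $w_i^t\in C_i^t$ and $F_ju_t-e_j^t\in Q_j^t$,

$$c_i(u_t)\le\langle\xi_i^t,u_t-w_i^t\rangle\to0,\qquad q_j(F_ju_t)\le\langle\eta_j^t,e_j^t\rangle\to0.$$

Pass to a subsequence with $u_t\rightharpoonup\bar u$. Then also $F_ju_t\rightharpoonup F_j\bar u$ and $v_t\rightharpoonup\bar u$. By Lemma 2.3, the last display gives $\bar u\in\Omega$, while (3.3) gives $\|\bar u\|^2\le\|u^*\|^2-\varepsilon$. This contradicts the minimality of $\|u^*\|$ and proves the claim.

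By the claim and (3.2), there is $T$ such that $a_{t+1}-\varepsilon\le(1-\sigma_t)(a_t-\varepsilon)$ for all $t\ge T$. Iterating and using (a1), we obtain

$$a_{t+1}-\varepsilon\le a_T\prod_{s=T}^{t}(1-\sigma_s)\le a_T\exp\Big(-\sum_{s=T}^t\sigma_s\Big)\to0.$$

Since $\varepsilon>0$ was arbitrary, $a_t\to0$. ∎

**Remark 3.3.** The single inequality (3.3) does three jobs that are carried out separately in [7] and [13]. Its first term supplies boundedness, its second term makes the residuals vanish, and its right-hand side singles out the minimum-norm solution. The only fact about real sequences still needed is the final product estimate, which is the elementary step behind Xu's lemma [15].

### 3.1. Corollaries

Setting $n=1$, and then also $m=1$, recovers Corollaries 3.3 and 3.4 of [13].

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2 with $n=1$, the iteration*

$$u_{t+1}=P_{C_{1,t}^{int}}\big((1-\sigma_t)(u_t-\tau_tg_t)\big)$$

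*converges strongly to the minimum-norm point of $C_1\cap\bigcap_jF_j^{-1}(Q_j)$. For $m=1$, this is the minimum-norm solution of the SFP (1.1).*

The same proof also allows weaker hypotheses.

**Corollary 3.5.** *Keep the other hypotheses of Theorem 3.2, but replace (a2) and the bound $\alpha_i^t\ge\alpha$ by*

$$\alpha_i^t>0,\qquad \frac{\sigma_t}{\rho_t(2-\rho_t)}\to0,\qquad\frac{\sigma_t}{\alpha_i^t}\to0\quad\text{for every }i. \tag{3.5}$$

*Let $C_{i,t}^{int}$ and $Q_{j,t}^{int}$ be any closed convex sets satisfying (3.1). Then $u_t\to P_\Omega0$.*

*Proof.* Apart from being closed and convex, the sets entered the proof only through (3.1). The two replaced conditions served only to deduce (3.4) from $r_t\le\sigma_t\|u^*\|^2$. That inequality gives

$$d_t^2\le\frac{\sigma_t\|u^*\|^2}{(1-\sigma_t)\rho_t(2-\rho_t)},\qquad\|v_t-w_i^t\|^2\le\frac{\sigma_t\|u^*\|^2}{\alpha_i^t},$$

so (3.4) also follows from (3.5). ∎

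## 4. Examples

Both examples are computed exactly. In each, $H=H_1=\mathbb R$, $m=1$, $F_1=I$, $\beta=1/2$, $\sigma_t=1/(t+2)$ and $u_0=1/2$. The constraint functions are affine, so the relaxed sets coincide with the original ones. In every case $\Omega=[1,2]$ and $u^*=1$.

**Example 4.1.** Let $n=1$, $c_1(u)=u-2$, $q_1(v)=1-v$ and $\rho_t=1$. Then $g_0=-1/2$, $\tau_0=1$ and $y_0=1$, so

$$u_1=\tfrac12=u_0\notin\Omega.$$

The test $u_{t+1}=u_t$ would therefore stop at an infeasible point, whereas the continued sequence converges to $1$ by Theorem 3.2. This is why the theorem must be read as in Remark 3.1.

**Example 4.2.** Neither limit in (3.5) can be replaced by boundedness of the corresponding ratio.

For the first ratio, use the data of Example 4.1 with $\rho_t=\sigma_t$. If $u_t\in[0,1]$, then $\tau_t\le\sigma_t$ and $u_{t+1}=(1-\sigma_t)\big(u_t+\tau_t(1-u_t)\big)$.

For the second ratio, take $n=2$, $c_1(u)=u-2$, $c_2(u)=1-u$, $q_1\equiv-1$, $\rho_t=1$ and $(\alpha_1^t,\alpha_2^t)=(1-\sigma_t,\sigma_t)$. If $u_t\in[0,1]$, then $u_{t+1}=(1-\sigma_t)^2u_t+\sigma_t$.

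In both cases, $0\le u_t\le2/3$ implies

$$0\le u_{t+1}\le(1-\sigma_t)^2u_t+\sigma_t\le\frac23-\frac{\sigma_t(1-2\sigma_t)}3\le\frac23.$$

Hence the iterates stay in $[0,2/3]$ and do not converge to $u^*=1$.
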